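\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\MD}{\mathrm{MD}}

\begin{document}
\title{Combining the Taxicab and Minimax Weighting Models:\\ Worst-Case Limits and the Role of Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The taxicab best-worst method minimizes the total deviation of the weights from the judgments, while the original method minimizes the maximum deviation. Ratandhara and Kumar asked for a hybrid with the merits of both. This article determines, up to absolute constants, the worst-case performance of the best hybrid over a linear model and its minors, that is, the models obtained by omitting judgments or imposing them exactly. Pairwise comparisons on any graph, with logarithmic deviations, form such a model. We prove that if any procedure keeps both deviations within a factor $\alpha$ of their optima on all minors, then least squares is within a factor $2\alpha$ of the optimum in every symmetric norm at once. No other $\ell_p$ model has this property, whatever constant replaces $2$. More generally, if factors $(\alpha,\beta)$ are attainable on all minors when only one judgment is wrong, then $(8\alpha,8\beta)$ is attainable for all data. Two families of excluded graphs characterize the minor-closed classes of comparison graphs that have hybrids with bounded factors. For best-worst systems and complete matrices with $n\geq3$ criteria and logarithmic deviations, the best common factor is exactly $3-6/n$. Finally, for best-worst systems with the original ratio deviations and integer judgments not exceeding $a_{BW}$, we find the sharp bound, uniform in $n$, on the worst violation of the taxicab weights. No method improves this bound while keeping the total deviation within a factor independent of $n$.
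\end{abstract}

\section{Introduction}

Most methods of Multi-Criteria Decision-Making need weights for the criteria, and these are often derived from pairwise comparisons. The Analytic Hierarchy Process (AHP) compares all pairs of criteria \cite{saaty}. The Best-Worst Method (BWM) compares each criterion only with the best and the worst one \cite{rezaei}, and many other incomplete designs are in use \cite{survey}. Since judgments are rarely consistent, one looks for weights whose ratios are close to them. The result depends on how closeness is measured \cite{choo}.

Two choices lie at opposite ends. Minimizing the Maximum Deviation (MD) spreads a discrepancy over many judgments, including correct ones. Minimizing the Total Deviation (TD), or taxicab distance, tends to confine it to a few judgments, which may then be violated badly. Ratandhara and Kumar \cite{source} solved the taxicab BWM analytically and exhibited this contrast. They identified the lack of control over the worst violation as a limitation of the model, and proposed the development of a hybrid as their first direction for future work.

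We make this question quantitative. An $(\alpha,\beta)$-hybrid is a weight set whose TD is at most $\alpha$ times the least possible TD and whose MD is at most $\beta$ times the least possible MD. Mixed objective functions are easy to write down. The difficulty is to find which pairs $(\alpha,\beta)$ can be guaranteed, what prevents better ones, and which method attains them.

Our general results concern linear models, which include every comparison design when deviations are measured logarithmically. We ask that a guarantee remain valid when the decision-maker skips some judgments or insists that some hold exactly. The resulting models are called minors. Under this requirement there is essentially one obstruction to a hybrid, namely a single judgment that is checked by many long indirect routes and by no short one. The contributions are as follows.

\begin{itemize}
\item For every linear model, least squares approximates all symmetric norms simultaneously, within twice the best factor that any procedure can guarantee for TD and MD over the minors (Theorem \ref{main}). Among convex losses that are differentiable away from zero, only those of quadratic order can be within a constant of this benchmark (Theorem \ref{loss}).
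\item The set of pairs $(\alpha,\beta)$ attainable on all minors is determined, up to a factor $8$, by data with one wrong judgment (Theorem \ref{tradeoff}).
\item With logarithmic deviations, least squares attains the best common factor exactly for the BWM and AHP designs themselves, with no reference to minors (Theorem \ref{exact}). A minor-closed class of designs has hybrids with bounded factors if and only if it excludes some stretched best-worst design and its planar dual (Theorem \ref{minors}).
\item In the model of \cite{source}, with ratio deviations and judgments in $\{1,\ldots,c\}$, where $c=a_{BW}\geq2$, every taxicab optimum is a $(1,\beta_c)$-hybrid with $\beta_c=(2c+1+\sqrt{8c+1})/2$. For any smaller $\beta$, the factor $\alpha$ must grow linearly with the number of criteria (Theorem \ref{ratio}).
\end{itemize}

Section 2 discusses earlier work and Section 3 fixes the terminology. Section 4 contains the results and examples, and Section 5 concludes. The proofs are collected in the Appendix.

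\section{Literature Review}

Three lines of research bear on the problem: distance based weighting, approximation in several norms at once, and bounds on the least squares projection of a graph. Table \ref{lit} lists the closest contributions.

\begin{table}[ht]
\caption{Related work}\label{lit}
\centering\small
\begin{tabular}{@{}p{4.2cm}p{11cm}@{}}
\toprule
Topic & Contribution\\
\midrule
Minimax BWM \cite{rezaei,brunelli,wu} & Minimization of MD with ratio or logarithmic deviations, and an analytical solution of the ratio model\\
Taxicab BWM \cite{amiri,source} & Minimization of TD, a description of all optimal weight sets, and the hybrid question\\
Logarithmic least squares \cite{crawford,bozoki,csato} & The geometric mean method, its extension to incomplete designs, and its ordinal properties in the BWM\\
Extended goal programming \cite{romero} & Objective functions that combine total and maximum deviation\\
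All-norm approximation \cite{azar,goel} & Single solutions that are good for many norms in scheduling and resource allocation\\
Simultaneous approximation \cite{pisier} & Near-best approximation from a subspace in two norms, and its relation to $K$-closedness in interpolation theory\\
Electrical routing \cite{lawler,kelner,florescu} & Bounds on the $\ell_1$ norm of the least squares projection of a graph by mixing or expansion, including $3\log(2m)/\Phi$ for a $\Phi$-expander with $m$ edges\\
\bottomrule
\end{tabular}
\end{table}

It is standard that a projection bounded in both $\ell_1$ and $\ell_\infty$ gives simultaneous approximations. Theorem \ref{main} is a converse: the mere existence of simultaneous approximations on the minors forces the \emph{orthogonal} projection to be bounded. We know of no earlier result of this kind. Unlike the routing bounds, it needs no expansion, applies to every subspace, and comes with a matching lower bound over the minors of each model.

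The main tool, Proposition \ref{cover}, is inspired by the Greene--Kleitman theorem on chains and antichains \cite{greene} and by Frank's proof of it through minimum cost flows \cite{frank}. We adapt the complementary slackness argument of that proof to arbitrary subspaces. The graph $\Theta(k,k)$ used below is a known example with long electrical flows; see \cite{florescu}.

\section{Basic Concepts and the Hybrid Problem}

\subsection{Preliminaries}

\begin{definition}
A \emph{linear model} on a finite set $E$ of judgments is a subspace $X\subseteq\R^E$. Given data $b\in\R^E$, the \emph{deviation vectors} are the elements of $b+X$. We put
\[
\TD^*(b)=\min_{r\in b+X}\|r\|_1,\qquad \MD^*(b)=\min_{r\in b+X}\|r\|_\infty .
\]
The unit vectors $\one_e$, $e\in E$, are called \emph{single-error data}.
\end{definition}

A \emph{design} is a finite graph $G$, with loops and parallel edges allowed, whose vertices are criteria and whose edges are comparisons. Orient the edges arbitrarily. If $e=(i,j)$ has comparison value $a_e>0$, then positive weights $w$ have logarithmic deviation $r_e=\ln a_e-\ln(w_i/w_j)$. This is the linear model with data $b_e=\ln a_e$ in which $X$ consists of the potential differences $(v_i-v_j)_{(i,j)\in E}$. Its orthogonal complement $X^\perp$ is the space of circulations. We identify a design with this model everywhere except in Section \ref{secratio}.

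\begin{definition}
Let $I,O\subseteq E$ be disjoint and possibly empty. The \emph{minor} of $X$ obtained by imposing $I$ and omitting $O$ is
\[
\{x|_{E\setminus(I\cup O)}:\ x\in X,\ x|_I=0\}.
\]
\end{definition}

If the judgments in $I$ can be met exactly and are required to be, and those in $O$ are dropped, then the remaining deviation vectors form a coset of this minor. For designs, imposing is edge contraction and omitting is edge deletion. A minor of a minor is a minor. Moreover, if $z\in X^\perp$ vanishes on $O$, then its restriction to $E\setminus(I\cup O)$ is orthogonal to the minor.

\subsection{Hybrids and least squares}

\begin{definition}
Let $\alpha,\beta\geq1$. A vector $r\in b+X$ is an \emph{$(\alpha,\beta)$-hybrid} for $b$ if
\[
\|r\|_1\leq\alpha\,\TD^*(b)\quad\text{and}\quad\|r\|_\infty\leq\beta\,\MD^*(b).
\]
Let $\rho(X)$ be the infimum of the $\alpha\geq1$ such that every $b$ has an $(\alpha,\alpha)$-hybrid. Let $\hat\rho(X)$ be the maximum of $\rho$ over the minors of $X$.
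\end{definition}

The hybrid may depend on the data in any way, so $\rho$ measures the best of all procedures.

Let $Q$ be the orthogonal projection onto $X^\perp$. The least squares deviation vector is $Qb$. For a design, this is the Logarithmic Least Squares Method (LLSM). A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Examples are the $\ell_p$ norms, the sum of the $j$ largest absolute deviations, and all convex combinations of TD and MD.

\begin{definition}
Let $\lambda(X)$ be the least $\lambda\geq1$ such that $\|Qb\|\leq\lambda\min_{r\in b+X}\|r\|$ for all $b$ and all symmetric norms. Let $\hat\lambda(X)$ be the maximum of $\lambda$ over the minors of $X$.
\end{definition}

Clearly $\rho(X)\leq\lambda(X)$. The following fact is standard.

\begin{proposition}\label{column}
$\lambda(X)=\max\{1,\ \max_{e\in E}\|Q\one_e\|_1\}$.
\end{proposition}

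\section{Analytical Framework}

We first identify an obstruction to hybrids, and then show that its absence from all minors is enough to construct them.

\subsection{Shortcuts}

\begin{definition}
Let $k,\ell\geq1$ be real numbers. A judgment $e$ is a \emph{$(k,\ell)$-shortcut} of $X$ if there are $y\in X^\perp$ and $p\in X$ such that
\[
|y_e|\geq k,\qquad |p_e|\geq\ell,\qquad |y_f|,|p_f|\leq1\ \text{ for all }f\neq e.
\]
The model is \emph{$(k,\ell)$-free} if none of its minors has a $(k,\ell)$-shortcut. We put
\[
\kappa(X)=\sup\bigl(\{1\}\cup\{k\geq1:\ \text{some minor of $X$ has a $(k,k)$-shortcut}\}\bigr).
\]
\end{definition}

Orthogonality of $y$ and $p$ gives $k\ell\leq|E|-1$, so $\kappa(X)$ is finite. In a design $G$, an edge $e$ with distinct ends $s,t$ is a $(k,\ell)$-shortcut exactly when $G-e$ has at least $k$ edge-disjoint $s$--$t$ paths and no $s$--$t$ path with fewer than $\ell$ edges. This follows from the integral max-flow theorem and the use of distances as potentials. Loops are never shortcuts. In particular, $\kappa(G)$ is an integer.

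\begin{proposition}\label{lower}
If $e$ is a $(k,\ell)$-shortcut of $X$ and $\one_e$ has an $(\alpha,\beta)$-hybrid, then
\[
\alpha+\frac{k-1}{\ell+1}\,\beta\geq k .
\]
Hence every model with a $(k,\ell)$-shortcut has $\rho(X)\geq k(\ell+1)/(k+\ell)$.
\end{proposition}

Informally, an error left on a shortcut is large compared with what spreading it would achieve, and spreading it is paid for on $k$ routes.

\subsection{Two inequalities for models without shortcuts}

\begin{proposition}\label{cover}
Let $X$ be $(k,\ell)$-free and let $e\in E$. If $x\in X$ and $z\in X^\perp$ satisfy $x_fz_f\geq0$ for all $f\neq e$, then
\[
\sum_{f\neq e}\min\{|x_f|,|z_f|\}\leq k|x_e|+\ell|z_e| .
\]
\end{proposition}

For a design, $z$ is a flow between the ends of $e$ and $x$ is a potential difference that agrees with it in direction. The proof covers the edges carrying both by at most $k$ paths and $\ell$ cuts, in a fractional sense. By superposition, the inequality extends to any number of sign disagreements.

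\begin{proposition}\label{multi}
Let $X$ be $(k,\ell)$-free, $x\in X$ and $z\in X^\perp$. Put $E^+=\{f:x_fz_f>0\}$ and $E^-=\{f:x_fz_f<0\}$. Then
\[
\sum_{f\in E^+}\min\{|x_f|,|z_f|\}\leq2\sum_{e\in E^-}\bigl(k|x_e|+\ell|z_e|\bigr).
\]
\end{proposition}

\subsection{Least squares as a hybrid}

\begin{theorem}\label{main}
Every linear model $X$ satisfies
\[
\frac{\kappa(X)+1}{2}\ \leq\ \hat\rho(X)\ \leq\ \hat\lambda(X)\ \leq\ \kappa(X)+1 .
\]
In particular, for all data $b$ and every symmetric norm,
\[
\|Qb\|\leq2\hat\rho(X)\min_{r\in b+X}\|r\| .
\]
\end{theorem}

The benchmark $\hat\rho$ allows arbitrary nonlinear procedures and tests them on two norms only. Least squares is one fixed linear rule and is tested on all symmetric norms. Still, it loses at most a factor $2$, independently of the dimension and with no assumption on the errors. Example 3 shows that $\hat\rho$ cannot be replaced by $\rho$ here.

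\subsection{The trade-off between total and maximum deviation}

A decision-maker may want a much stronger guarantee for one deviation than for the other. For this purpose, consider the linear programming problem
\begin{equation}\label{lp}
\min\ \|r\|_1\qquad\text{subject to}\qquad r\in b+X,\quad\|r\|_\infty\leq\beta\,\MD^*(b).
\end{equation}

\begin{theorem}\label{tradeoff}
Let $X$ be a linear model and let $k,\ell\geq1$.
\begin{enumerate}
\item If $X$ is $(k,\ell)$-free, then on every minor and for all data, each optimal solution of \eqref{lp} with $\beta=4\ell+1$ is a $(4k+2,\,4\ell+1)$-hybrid.
\item Otherwise, some minor has single-error data for which there is no $(\alpha,\beta)$-hybrid with $\alpha<(k+1)/2$ and $\beta\leq(\ell+1)/2$.
\end{enumerate}
Consequently, if all single-error data on all minors have $(\alpha,\beta)$-hybrids, then all data on all minors have $(8\alpha,8\beta)$-hybrids.
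\end{theorem}

\subsection{Comparison designs}

For positive integers $k,\ell$, let $\Theta(k,\ell)$ consist of two criteria $B,W$, one direct comparison between them, and $k$ internally disjoint $B$--$W$ chains with $\ell$ edges each. The best-worst design on $n$ criteria is $\Theta(n-2,2)$. The AHP design is the complete graph $K_n$.

\begin{theorem}\label{exact}
With logarithmic deviations,
\[
\rho(\Theta(k,\ell))=\lambda(\Theta(k,\ell))=\frac{k(\ell+1)}{k+\ell},\qquad \kappa(\Theta(k,\ell))=\min\{k,\ell\}.
\]
For $n\geq3$, both the best-worst design and $K_n$ have $\rho=\lambda=3-6/n$.
\end{theorem}

Thus, on these two designs, no procedure has a better common guarantee for TD and MD than the LLSM, whose weights are known in closed form \cite{crawford,csato}.

\begin{remark}
Neither constant in the comparison of $\hat\rho$ with $\kappa+1$ can be improved. For fixed $\ell$ and $k\to\infty$, we have $\rho(\Theta(k,\ell))\to\ell+1=\kappa+1$. For the other side, let $m=|E|$ and $\theta=(Q\one_e)_e=\|Q\one_e\|_2^2$. The Cauchy--Schwarz inequality gives the familiar bound
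\[
\|Q\one_e\|_1\leq\theta+\sqrt{(m-1)\theta(1-\theta)}\leq(1+\sqrt m)/2 .
\]
Hence $\hat\rho(\Theta(k,k))\leq(1+\sqrt{k^2+1})/2$, while $\kappa(\Theta(k,k))=k$.
\end{remark}

The \emph{necklace} $N(q)$ is obtained from a path with $q$ edges by replacing each edge with $q$ parallel edges and then joining the two ends by one further edge. It is the planar dual of $\Theta(q,q)$.

\begin{theorem}\label{minors}
Let $q\geq2$ be an integer. A design with neither $\Theta(q,q)$ nor $N(q)$ as a minor has $\lambda\leq q^5$. For a minor-closed class $\mathcal G$ of designs with logarithmic deviations, the following are equivalent.
\begin{enumerate}
\item Hybrids with bounded factors exist on $\mathcal G$, that is, $\sup_{G\in\mathcal G}\rho(G)<\infty$.
\item The LLSM approximates all symmetric norms within a bounded factor on $\mathcal G$.
\item For some $q\geq2$, neither $\Theta(q,q)$ nor $N(q)$ belongs to $\mathcal G$.
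\end{enumerate}
\end{theorem}

The competitive ratio of electrical oblivious routing on a connected unweighted graph is $\max_e\|\one_e-Q\one_e\|_1$ \cite{florescu}, which differs from $\lambda$ by at most $1$. So condition 3 also characterizes the minor-closed classes on which that ratio is bounded.

\subsection{Other loss functions}

\begin{theorem}\label{loss}
Let $\psi:\R\to\R$ be even and convex, with $\psi(0)=0$ and with a positive derivative on $(0,\infty)$. Suppose there is $C\geq1$ such that, for every design $G$ and all data, some deviation vector minimizing $\sum_f\psi(r_f)$ is a $(C\hat\rho(G),C\hat\rho(G))$-hybrid. Then $\psi(t)/t^2$ lies between two positive constants for all $t\neq0$.
\end{theorem}

This excludes $|t|^p$ for every finite $p\geq1$ other than $2$. It also excludes the natural compromises $|t|+t^2$ and the Huber loss \cite{huber} with a fixed threshold. The minimax model fails as well. For a unit error on the direct edge of $\Theta(k,2)$, it gives every edge a deviation of size $1/3$. Its TD is then $(2k+1)/3$, whereas $\TD^*=1$ and $\hat\rho\leq3$.

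\subsection{The BWM with ratio deviations}\label{secratio}

We now turn to the nonlinear model of \cite{source}. Here TD and MD are the sum and the maximum of the $2n-3$ quantities
\[
\Bigl|\frac{w_B}{w_i}-a_{Bi}\Bigr|,\qquad\Bigl|\frac{w_i}{w_W}-a_{iW}\Bigr|\quad(i\neq B,W),\qquad\Bigl|\frac{w_B}{w_W}-a_{BW}\Bigr|,
\]
and $\TD^*,\MD^*$ are their optimal values over positive weights. Let $\xi_c<\beta_c$ be the roots of $(c-\xi)^2=c+\xi$, so that
\[
\xi_c=\frac{2c+1-\sqrt{8c+1}}2,\qquad\beta_c=\frac{2c+1+\sqrt{8c+1}}2 .
\]
The smaller root is Rezaei's consistency index \cite{rezaei}. The larger root turns out to be the threshold for hybrids.

\begin{theorem}\label{ratio}
Let $n\geq3$ and $c\geq2$ be integers. Consider best-worst systems with $n$ criteria, $a_{BW}=c$, and all comparison values in $\{1,\ldots,c\}$.
\begin{enumerate}
\item Every optimal weight set of the taxicab BWM has $\MD\leq\beta_c\,\MD^*$.
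\item For one such system and every $1\leq\beta<\beta_c$, each weight set with $\MD\leq\beta\,\MD^*$ has
\[
\TD\geq\frac{n-2}{c}\Bigl(1-\frac{\beta}{\beta_c}\Bigr)\TD^* .
\]
\end{enumerate}
\end{theorem}

The taxicab BWM therefore does control its worst violation, within a factor of at most $\beta_9\approx13.77$ on Saaty's scale. Among guarantees that do not depend on $n$, its pair $(1,\beta_c)$ is best possible in both coordinates.

\subsection{Numerical examples}

\textbf{Example 1.} Take a best-worst system with $n=11$, $a_{BW}=9$, and $(a_{Bi},a_{iW})=(2,8)$ for the other nine criteria. With logarithmic deviations, this is a single error of size $\delta=\ln(16/9)$, with $\TD^*=\delta$ and $\MD^*=\delta/3$. Table \ref{ex} compares the three models. The LLSM balances the two ratios at $3-6/11$.

\begin{table}[ht]
\caption{Sizes of the logarithmic deviations in Example 1}\label{ex}
\centering
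\begin{tabular}{@{}lcccc@{}}
\toprule
Model & On $BW$ & On each other comparison & $\TD/\TD^*$ & $\MD/\MD^*$\\
\midrule
Taxicab & $\delta$ & $0$ & $1$ & $3$\\
Minimax & $\delta/3$ & $\delta/3$ & $19/3$ & $1$\\
LLSM & $9\delta/11$ & $\delta/11$ & $27/11$ & $27/11$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Example 2.} On $\Theta(2,\ell)$ with logarithmic deviations, the taxicab model leaves an error on the direct edge entirely in place. Its MD is $\ell+1$ times the optimum. By Theorem \ref{exact}, the LLSM is within a factor less than $2$ on this design, for all data and all symmetric norms.

\medskip
\noindent\textbf{Example 3.} Let $X^\perp$ be spanned by $z=(i^{-2/3})_{i=1}^m$. After scaling nontrivial data, the deviation vectors are the solutions of $\langle z,r\rangle=1$. Thus $\TD^*=1$, and $\MD^*=1/\|z\|_1$ has order $m^{-1/3}$. Least squares returns $z/\|z\|_2^2$, whose TD has order $m^{1/3}$. The solution that is constant on the first $j$ coordinates and zero elsewhere has TD of order $j^{2/3}$ and MD of order $j^{-1/3}$. Taking $j=\lceil m^{1/3}\rceil$ gives $\rho(X)=O(m^{2/9})$. Hence $\lambda/\rho$ is unbounded, and the minors are needed in Theorem \ref{main}.

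\section{Conclusions and Future Directions}

For linear models, when guarantees must survive omitted and imposed judgments, shortcuts determine the trade-off between total and maximum deviation up to absolute constants. If the two deviations matter equally, least squares is within a factor $2$ of the best hybrid, and its guarantee covers every symmetric norm. On the BWM and AHP designs with logarithmic deviations, it attains the best common factor exactly. With the ratio deviations and integer scale of the original BWM, the taxicab model already has the best guarantee that is uniform in the number of criteria.

Two questions remain open. Although both comparisons with $\kappa+1$ are sharp, we do not know the best constant in $\hat\lambda\leq2\hat\rho$. We have also treated ratio deviations only on the best-worst design, and it would be useful to identify the obstructions for such deviations on general designs.

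\section{Appendix}

\noindent\textbf{Proof of Proposition \ref{column}.}
Let $L$ be the right-hand side. The choice $b=\one_e$ with the $\ell_1$ norm gives $\lambda(X)\geq L$. Since $Q$ is symmetric, all absolute row and column sums of $Q/L$ are at most $1$. By the substochastic form of the Birkhoff--von Neumann theorem, $Q/L$ is a convex combination of signed partial permutation matrices. None of these increases a symmetric norm. Therefore $\|Qb\|=\|Qr\|\leq L\|r\|$ for every $r\in b+X$. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{lower}.}
Multiplying $y$ and $p$ by scalars of modulus at most $1$, assume $y_e=k$ and $p_e=\ell$. The deviation vectors $\one_e$ and $\one_e-p/(\ell+1)$ show that $\TD^*\leq1$ and $\MD^*\leq1/(\ell+1)$. If $r$ is an $(\alpha,\beta)$-hybrid, then
\[
k=\langle y,\one_e\rangle=\langle y,r\rangle\leq\|r\|_1+(k-1)|r_e|\leq\alpha+\frac{k-1}{\ell+1}\beta .
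\]
Setting $\alpha=\beta$ gives the bound on $\rho$. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{cover}.}
Impose every $f\neq e$ with $x_f=0$, and omit every remaining $f\neq e$ with $z_f=0$. The restrictions of $x$ and $z$ satisfy the hypotheses in this minor, and neither side of the inequality changes. We may therefore assume that $x_fz_f>0$ for all $f\neq e$, and that at least one such $f$ exists. Orthogonality then gives $x_ez_e<0$. Changing the signs of coordinates preserves shortcuts, so we may further assume
\[
x_f>0,\ z_f>0\ \ (f\neq e),\qquad x_e>0>z_e .
\]
Consider the problem
\[
\min\ \sum_{f\neq e}\max\{1-p_f,0\}\qquad\text{subject to}\qquad p\in X,\quad p_e=\ell,\quad p_f\geq0\ \ (f\neq e).
\]
It is equivalent to a linear program. It is feasible, as $p=\ell x/x_e$ shows, and bounded below, so it has an optimal solution $p$.

Let $\varphi(t)=\max\{1-t,0\}$ for $t\geq0$ and $\varphi(t)=+\infty$ for $t<0$. The optimality conditions of linear programming provide $y\in X^\perp$ such that $-y_f$ is a subgradient of $\varphi$ at $p_f$ for each $f\neq e$. There is no condition on $y_e$, because $p_e$ is fixed. Explicitly, for $f\neq e$,
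\begin{equation}\label{slack}
\begin{aligned}
&y_f\geq1\ \text{ if }p_f=0, &\qquad& y_f=1\ \text{ if }0<p_f<1,\\
&0\leq y_f\leq1\ \text{ if }p_f=1, && y_f=0\ \text{ if }p_f>1 .
\end{aligned}
\end{equation}

Now impose the $f\neq e$ with $p_f=0$, and omit the $f\neq e$ with $p_f>1$. The restriction of $p$ belongs to this minor. The restriction of $y$ is orthogonal to it, since $y$ vanishes on the omitted set. All their remaining coordinates other than $e$ lie in $[0,1]$, and $p_e=\ell$. As $e$ is not a $(k,\ell)$-shortcut of this minor, we conclude that $|y_e|<k$.

Return to the full vectors $p$ and $y$. By \eqref{slack}, for each $f\neq e$ both $y_f$ and $p_f$ are nonnegative, and one of them is at least $1$. Hence $\min\{x_f,z_f\}\leq y_fx_f+p_fz_f$. Summing, and using $\langle y,x\rangle=\langle p,z\rangle=0$, we obtain
\[
\sum_{f\neq e}\min\{x_f,z_f\}\leq-y_ex_e-p_ez_e\leq k|x_e|+\ell|z_e| .
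\]
This is the required inequality. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{multi}.}
Passing to a minor as above, assume $E=E^+\cup E^-$. Let $R$ be the diagonal matrix with entries $R_f=|x_f/z_f|>0$. Then
\[
x-Rz=\sum_{e\in E^-}2x_e\one_e .
\]
If $z'\in X^\perp$ and $Rz'\in X$, then $\langle Rz',z'\rangle=0$, so $z'=0$. By a dimension count, $\R^E=X\oplus RX^\perp$. For each $e\in E^-$ there are thus unique $x^e\in X$ and $z^e\in X^\perp$ with $x^e-Rz^e=2x_e\one_e$. Uniqueness also gives $z=\sum_{e\in E^-}z^e$.

For $f\neq e$ we have $x^e_f=R_fz^e_f$, so $x^e_fz^e_f\geq0$. Orthogonality implies $x^e_ez^e_e\leq0$, and therefore
\[
|x^e_e|+R_e|z^e_e|=2|x_e|=2R_e|z_e| .
\]
In particular, $|x^e_e|\leq2|x_e|$ and $|z^e_e|\leq2|z_e|$. Proposition \ref{cover}, applied to $x^e$ and $z^e$, gives
\[
\sum_{f\in E^+}\min\{R_f,1\}\,|z^e_f|\leq2k|x_e|+2\ell|z_e| .
\]
Sum over $e\in E^-$, and use $\min\{|x_f|,|z_f|\}=\min\{R_f,1\}|z_f|$ together with the triangle inequality. \qed

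\bigskip
\noindent\textbf{Proof of Theorem \ref{main}.}
By Proposition \ref{lower}, a minor with a $(k,k)$-shortcut has $\rho\geq(k+1)/2$. Together with $\rho\geq1$, this proves the first inequality. The second follows from $\rho\leq\lambda$.

For the third, let $k>\kappa(X)$, so that $X$ is $(k,k)$-free. Fix $e$, and put $z=Q\one_e\in X^\perp$ and $x=z-\one_e\in X$. Then $x_f=z_f$ for $f\neq e$. Also $\theta=z_e=\|z\|_2^2$ lies in $[0,1]$, and $|x_e|=1-\theta$. By Proposition \ref{cover},
\[
\|Q\one_e\|_1\leq\theta+k(1-\theta)+k\theta\leq k+1 .
\]
Letting $k$ decrease to $\kappa(X)$ and applying Proposition \ref{column}, we get $\lambda(X)\leq\kappa(X)+1$. The same bound holds for every minor, because $\kappa$ does not increase on passing to a minor. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{tradeoff}.}
Minors of a $(k,\ell)$-free model are $(k,\ell)$-free, so it suffices to prove statement 1 for $X$ itself. We exhibit a feasible solution of \eqref{lp} with the required TD.

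The case $b\in X$ is trivial. Otherwise, scale so that $\MD^*=1$, and choose $h\in b+X$ with $\|h\|_\infty=1$. Replace $b$ by an element of $b+X$ of least $\ell_1$ norm, and put $T=\|b\|_1=\TD^*$.

Let $\psi$ be the Huber function, given by $\psi(0)=0$ and $\psi'(t)=\max\{-1,\min\{t,1\}\}$. Let $x$ minimize $\sum_f\psi(x_f)$ over the polytope
\[
\{x\in X:\ \|b+x\|_\infty\leq\beta\},\qquad\beta=4\ell+1,
\]
which contains $h-b$. Put $r=b+x$ and $g_f=\psi'(x_f)$. By the Karush--Kuhn--Tucker conditions, there is $u\in\R^E$ such that $z=g+u\in X^\perp$ and $u_fr_f=\beta|u_f|$ for all $f$. Write $A=\|g\|_1$ and $U=\|u\|_1$.

Since $r-h\in X$, we have $\langle z,r\rangle=\langle z,h\rangle\leq A+U$. On the other hand,
\[
\langle z,r\rangle=\beta U+\langle g,x\rangle+\langle g,b\rangle\geq\beta U+\langle g,x\rangle-T .
\]
Therefore
\begin{equation}\label{energy}
4\ell U+\langle g,x\rangle\leq A+T .
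\end{equation}

Let $F=\{f:u_fx_f<0\}$, and define $E^+,E^-$ from $x$ and $z$ as in Proposition \ref{multi}. We use three observations.
\begin{itemize}
\item If $f\in F$, then $|r_f|=\beta$, and $r_f,x_f$ have opposite signs. So $|b_f|=\beta+|x_f|$.
\item If $f\notin F$ and $x_f\neq0$, then $f\in E^+$ and $\min\{|x_f|,|z_f|\}\geq|g_f|$. If $x_f=0$, then $g_f=0$.
\item Consequently $E^-\subseteq F$. For $f\in E^-$, the signs of $z_f$ and $g_f$ are opposite, so $|z_f|\leq|u_f|$.
\end{itemize}
With these, Proposition \ref{multi} gives
\[
A\leq|F|+2k\sum_{f\in F}|x_f|+2\ell U\leq2kT+2\ell U .
\]
Doubling this inequality and applying \eqref{energy} yields $A+\langle g,x\rangle\leq(4k+1)T$. Finally, $|x_f|\leq|g_f|+g_fx_f$ for every $f$, as one sees by considering $|x_f|\leq1$ and $|x_f|>1$ separately. Hence $\|r\|_1\leq T+\|x\|_1\leq(4k+2)T$, which proves statement 1.

If $\beta\leq(\ell+1)/2$, then Proposition \ref{lower} forces $\alpha\geq(k+1)/2$ for the single-error data at a $(k,\ell)$-shortcut. This is statement 2. For the last assertion, take $k=2\alpha-\frac12$ and $\ell=2\beta-1$. Statement 2 shows that $X$ is $(k,\ell)$-free, and statement 1 then provides $(8\alpha,8\beta-3)$-hybrids. \qed

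\bigskip
\noindent\textbf{Proof of Theorem \ref{exact}.}
The direct edge of $\Theta(k,\ell)$ is a $(k,\ell)$-shortcut, so $\rho\geq k(\ell+1)/(k+\ell)$. For the upper bound, note that $Q\one_e$ is the unique circulation whose signed sum around every cycle equals that of $\one_e$.

If $e$ is the direct edge, this circulation carries $k/(k+\ell)$ on $e$ and returns $1/(k+\ell)$ along each chain. Its $\ell_1$ norm is $k(\ell+1)/(k+\ell)$.

If $e$ lies on a chain, the circulation carries $(k+\ell-1)/(\ell(k+\ell))$ along that chain. It returns $1/(k+\ell)$ on the direct edge and $1/(\ell(k+\ell))$ along each other chain. Its $\ell_1$ norm is $(2k+\ell-1)/(k+\ell)$, which is no larger because $(k-1)(\ell-1)\geq0$. Proposition \ref{column} now gives the first formula.

Clearly $\kappa\geq\min\{k,\ell\}$. Suppose a minor has a $(j,j)$-shortcut with an integer $j\geq2$. Both its ends have degree at least $3$, so they are the images of $B$ and $W$. Every path between them is what remains of one of the $k+1$ original routes, and the shortcut is one of these. Hence $j\leq k$ and $j\leq\ell$.

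In $K_n$, every edge $e=(s,t)$ is an $(n-2,2)$-shortcut, so $\rho\geq3-6/n$. Subtract from $\one_e$ the differences of the potential that equals $1/n$ at $s$, $-1/n$ at $t$, and $0$ elsewhere. The result is a circulation carrying $(n-2)/n$ on $e$ and returning $1/n$ along each two-edge path. It therefore equals $Q\one_e$, and its $\ell_1$ norm is $3-6/n$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{minors}.}
Let $G$ have neither of the two minors. Since $\kappa(G)$ is an integer, by Theorem \ref{main} it suffices to show that $\kappa(G)<q^5$. Suppose instead that some minor has a $(q^5,q^5)$-shortcut $e$ with ends $s,t$. Delete $e$ from this minor, let $H$ be the component containing $s$ and $t$, and let $d$ be the distance from $s$ in $H$.

For $j=1,\ldots,q$, let $A_j=\{v:d(v)\leq(j-1)q\}$. Let $B_j$ be the vertex set of the component containing $t$ in the subgraph induced by $\{v:d(v)\geq jq\}$. Both sets induce connected subgraphs, and every path between them has at least $q$ edges. Contract each to a vertex. If the two vertices were joined by $q$ internally disjoint paths, then these paths and $e$ would give a $\Theta(q,q)$ minor. By Menger's theorem, there is therefore a set $S_j$ of fewer than $q$ vertices outside $A_j\cup B_j$ that separates $A_j$ from $B_j$ in $H$. Choose it minimal under inclusion.

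The sets $S_j$ are pairwise disjoint. Indeed, let $j<j'$. By minimality, each $v\in S_{j'}$ is joined to $t$ by a path avoiding $A_{j'}$. On this path $d>jq$, so $v\in B_j$, and hence $v\notin S_j$.

Call $s$, $t$ and the vertices of the sets $S_j$ roots. There are at most $q(q-1)+2\leq q^2$ roots. Choose a spanning forest of $H$ with exactly one root in each tree, and contract it. The resulting graph has at most $q^2$ vertices, and every $s$--$t$ cut still has at least $q^5$ edges. Each of its $s$--$t$ paths meets every $S_j$, since otherwise it would lift to an $s$--$t$ path of $H$ avoiding $S_j$. Thus each such path has more than $q$ edges.

Delete the loops and all parallel classes with fewer than $q$ edges. This removes fewer than $q^5$ non-loop edges, so an $s$--$t$ path survives. Its parallel classes and $e$ give an $N(q)$ minor, a contradiction.

This proves the bound, and hence that condition 3 implies condition 2. Condition 2 implies condition 1 because $\rho\leq\lambda$. Both $\Theta(q,q)$ and $N(q)$ have a $(q,q)$-shortcut, so each has $\rho\geq(q+1)/2$. Thus condition 1 implies condition 3. \qed

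\bigskip
\noindent\textbf{Proof of Theorem \ref{loss}.}
By Theorems \ref{main} and \ref{exact}, $\hat\rho(\Theta(k,\ell))\leq2\min\{k,\ell\}$. Fix $v>0$ and an integer $\ell\geq1$. Put $\gamma=\psi'(\ell v)/\psi'(v)\geq1$ and $\delta=2\ell v$. On $\Theta(k,\ell)$, orient all routes from $B$ to $W$ and take the data $\delta\one_e$, where $e$ is the direct edge. Then $\TD^*\leq\delta$ and $\MD^*\leq\delta/(\ell+1)$.

Let $r$ be a minimizer as in the hypothesis, and let $s=r_e$. The deviations along each chain sum to $s-\delta$. By Jensen's inequality, $s$ minimizes the convex function
\[
s\longmapsto\psi(s)+k\ell\,\psi\bigl((\delta-s)/\ell\bigr),
\]
whose derivative at $\delta/2$ is $(\gamma-k)\psi'(v)$.

If $k<\gamma$, then $s\leq\delta/2$. So $\|r\|_1\geq k\delta/2$, and the hypothesis gives $k\leq4C\ell$. As this holds for every positive integer $k<\gamma$, we have $\gamma\leq4C\ell+1\leq5C\ell$.

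If $k=\lfloor\gamma\rfloor+1$, then $s\geq\delta/2$, and the hypothesis gives $(\ell+1)/2\leq2Ck\leq4C\gamma$.

For real $\tau\geq1$, apply the lower bound with $\ell=\lfloor\tau\rfloor$ and the upper bound with $\ell=\lceil\tau\rceil$. Monotonicity of $\psi'$ yields
\[
\frac{\tau}{8C}\leq\frac{\psi'(\tau v)}{\psi'(v)}\leq10C\tau\qquad(v>0,\ \tau\geq1).
\]
Taking $v=1$ or $\tau v=1$ shows that $\psi'(t)/t$ lies between two positive constants on $(0,\infty)$. Integration completes the proof. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{ratio}.}
As in \cite{source}, weight sets correspond to a ratio $t=w_B/w_W>0$ together with pairs $(x_i,y_i)=(w_B/w_i,\,w_i/w_W)$ of positive numbers satisfying $x_iy_i=t$.

\emph{Step 1.} Let $\xi$ be the MD of an arbitrary weight set. Fix $i\neq B,W$, and write $a=a_{Bi}$ and $a'=a_{iW}$. We show that $|aa'-c|\leq\beta_c\xi$.

Suppose $aa'>c$. The quadratic $\phi(s)=(a-s)(a'-s)-c-s$ is positive at $0$ and negative at $\min\{a,a'\}$. Its roots therefore satisfy $0<s_1<\min\{a,a'\}<s_2$, and $s_1s_2=aa'-c$. If $\xi<s_1$, then
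\[
t=x_iy_i\geq(a-\xi)(a'-\xi)>c+\xi,
\]
which is impossible. So $s_1\leq\xi$. Since $\beta_c>c\geq a,a'$, we have $\phi(\beta_c)\geq(\beta_c-c)^2-c-\beta_c=0$, and hence $s_2\leq\beta_c$. Thus $aa'-c\leq\beta_c\xi$.

Suppose $aa'<c$. Let $s>0$ solve $(a+s)(a'+s)=c-s$. From $(a+\xi)(a'+\xi)\geq t\geq c-\xi$ we get $s\leq\xi$. Since $a+s\geq1$ and $a'\geq1$, we also have $(a+s)+a'\leq(a+s)a'+1\leq c+1$. Therefore
\[
c-aa'=s(a+s+a'+1)\leq(c+2)\xi\leq\beta_c\xi .
\]
Taking the infimum over weight sets gives $|a_{Bi}a_{iW}-c|\leq M$ for all $i\neq B,W$, where $M=\beta_c\,\MD^*$.

\emph{Step 2.} Now take a taxicab optimum. Its ratio $t$ lies between the least and the greatest of the numbers $c$ and $a_{Bi}a_{iW}$. Indeed, if $t$ exceeded all of them, then each $i$ would have $x_i>a_{Bi}$ or $y_i>a_{iW}$. Multiplying $t$, and one such factor for each $i$, by a number slightly less than $1$ would lower TD. The opposite case is symmetric. Hence
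\[
t\geq1,\qquad|t-c|\leq M,\qquad|t-a_{Bi}a_{iW}|\leq2M .
\]
Each pair $(x_i,y_i)$ minimizes $|x_i-a|+|y_i-a'|$ subject to $x_iy_i=t$. If $\max\{a,a'\}\geq2$, then keeping the larger value unchanged shows that this minimum is at most $|t-aa'|/2\leq M$. Otherwise $a=a'=1$, and the inequality $|x_i-1|+|y_i-1|\geq x_i+y_i-2\geq2\sqrt t-2$ forces $x_i=y_i=\sqrt t$. Each of the two deviations is then $\sqrt t-1\leq(t-1)/2\leq M$. This proves statement 1.

\emph{Step 3.} Let $a_{Bi}=a_{iW}=c$ for all $i\neq B,W$. The choice $x_i=y_i=c-\xi_c$ shows that $\MD^*\leq\xi_c$. The choice $x_i=y_i=c$ shows that $\TD^*\leq c^2-c=\beta_c\xi_c$. A weight set with $\MD\leq\beta\,\MD^*$ has $t\leq c+\beta\xi_c$, that is, $c^2-t\geq(\beta_c-\beta)\xi_c$. With $x'=\min\{x_i,c\}$ and $y'=\min\{y_i,c\}$,
\[
c^2-t\leq c^2-x'y'\leq c(c-x')+c(c-y')\leq c\bigl(|x_i-c|+|y_i-c|\bigr).
\]
Summing over the $n-2$ criteria gives $\TD\geq(n-2)(\beta_c-\beta)\xi_c/c$. Since $\xi_c\geq\TD^*/\beta_c$, statement 2 follows. \qed

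\begin{thebibliography}{99}\small
\bibitem{amiri} M. Amiri and M. S. M. M. Emamat, A goal programming model for BWM, \emph{Informatica} 31 (2020), 21--34.
\bibitem{azar} Y. Azar, L. Epstein, Y. Richter and G. J. Woeginger, All-norm approximation algorithms, \emph{J. Algorithms} 52 (2004), 120--133.
\bibitem{bozoki} S. Boz\'oki, J. F\"ul\"op and L. R\'onyai, On optimal completion of incomplete pairwise comparison matrices, \emph{Math. Comput. Modelling} 52 (2010), 318--333.
\bibitem{brunelli} M. Brunelli and J. Rezaei, A multiplicative best--worst method for multi-criteria decision making, \emph{Oper. Res. Lett.} 47 (2019), 12--15.
\bibitem{choo} E. U. Choo and W. C. Wedley, A common framework for deriving preference values from pairwise comparison matrices, \emph{Comput. Oper. Res.} 31 (2004), 893--908.
\bibitem{crawford} G. Crawford and C. Williams, A note on the analysis of subjective judgment matrices, \emph{J. Math. Psych.} 29 (1985), 387--405.
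\bibitem{csato} L. Csat\'o, The logarithmic least squares priorities and ordinal violations in the best-worst method, arXiv:2304.12626.
\bibitem{survey} L. Csat\'o and S. Boz\'oki, Incomplete pairwise comparison matrices and their applications, arXiv:2603.26552.
\bibitem{florescu} C. Florescu, R. Kyng, M. Probst Gutenberg and S. Sachdeva, Optimal electrical oblivious routing on expanders, arXiv:2406.07252.
\bibitem{frank} A. Frank, On chain and antichain families of a partially ordered set, \emph{J. Combin. Theory Ser. B} 29 (1980), 176--184.
\bibitem{goel} A. Goel and A. Meyerson, Simultaneous optimization via approximate majorization for concave profits or convex costs, \emph{Algorithmica} 44 (2006), 301--323.
\bibitem{greene} C. Greene and D. J. Kleitman, The structure of Sperner $k$-families, \emph{J. Combin. Theory Ser. A} 20 (1976), 41--68.
\bibitem{huber} P. J. Huber, Robust estimation of a location parameter, \emph{Ann. Math. Statist.} 35 (1964), 73--101.
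\bibitem{kelner} J. Kelner and P. Maymounkov, Electric routing and concurrent flow cutting, \emph{Theoret. Comput. Sci.} 412 (2011), 4123--4135.
\bibitem{lawler} G. Lawler and H. Narayanan, Mixing times and $\ell_p$ bounds for oblivious routing, \emph{Proc. ANALCO}, 2009.
\bibitem{pisier} G. Pisier, Interpolation between $H^p$ spaces and non-commutative generalizations I, \emph{Pacific J. Math.} 155 (1992), 341--368.
\bibitem{source} H. M. Ratandhara and M. Kumar, Taxicab distance based best-worst method for multi-criteria decision-making: an analytical approach, arXiv:2408.14452.
\bibitem{rezaei} J. Rezaei, Best-worst multi-criteria decision-making method, \emph{Omega} 53 (2015), 49--57.
\bibitem{romero} C. Romero, Extended lexicographic goal programming: a unifying approach, \emph{Omega} 29 (2001), 63--71.
\bibitem{saaty} T. L. Saaty, \emph{The Analytic Hierarchy Process}, McGraw-Hill, New York, 1980.
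\bibitem{wu} Q. Wu, X. Liu, L. Zhou, J. Qin and J. Rezaei, An analytical framework for the best--worst method, \emph{Omega} 123 (2024), 102974.
\end{thebibliography}
\end{document}
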